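# Exact Least Squares in a Transformer is Limited by a Turán Number

Claude

*Autonomous unpublished manuscript*

## Abstract

One linear attention layer reproduces Ordinary Least Squares (OLS) once its weights store the inverse covariance of the data, but those weights then serve only that covariance. How large a family of covariances can a single set of weights serve exactly? We answer this question at every depth. With $k$ features and $\ell$ linear attention layers, the largest such family has codimension $k^2/(3^\ell-1)$, up to an additive error of at most $k$. The obstruction is a new inequality for matrix inversion: a variety of symmetric matrices on which the inverse is a polynomial of degree less than $d$ has codimension greater than the Turán number of $k$ points in $d$ classes. A single-head network of width $k+2$ comes within $k$ of the optimum over all widths. Finally, Softmax heads, common activations and positional encodings do not weaken the obstruction.

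## 1 Introduction

Linear regression is the usual test case for what a Transformer computes in its forward pass. Attention layers can implement gradient descent and its curvature-corrected variants [1, 2], as well as Newton iterations [3]. Tan and Zhao [4] give an exact construction. Their OLS-Transformer keeps a matrix $L$ with $LL^{\mathsf T}=\Sigma_x^{-1}$ in its weights, which they call slow memory. It returns the OLS fit on contexts with covariance $\Sigma_x$ and a distorted fit on others. They suggest that depth, multiple heads, Softmax and nonlinear activations serve to reduce this sensitivity.

Existing results do not say how far exactness can be extended. Sensitivity to covariance shift has been analyzed for trained linear attention [5, 6]. Approximating OLS on all covariances with spectrum in $[1,\kappa]$ requires depth of order $\log\kappa$ [7], and the degree growth behind such bounds is well understood [7, 8]. The scaling argument of [7] follows a ray $t\Sigma$, so for exact computation it only rules out families with nonempty interior. In algebra, linear spaces of matrices whose inverses also form a linear space are described by Jordan algebras [9, 10]. The families available to a Transformer are curved, and the inverse on them has higher degree.

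This paper treats the dimension of the family on which a network is exact as the capacity of its slow memory. The contributions are as follows.

**1. A capacity law at every depth.** We determine the least possible codimension to within an additive $k$, and also to within a factor of three. At fixed depth, the lower bound rises from the codimension one given by scaling to the correct multiple of $k^2$.

**2. A nearly optimal stacked OLS-Transformer.** Repeating the layer of [4] with suitable scales is optimal up to an additive $k$. One layer serves a single covariance. Two layers serve a family with asymptotically three quarters of all covariance degrees of freedom.

**3. Persistence under standard components.** The lower bound survives all five modifications by which [4] passes to the standard Transformer.

Sections 2, 3 and 4 establish these results in turn, and Section 5 concludes.

## 2 Main Theorem: The Capacity of Slow Memory

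### 2.1 Theorem Statement

Fix $n>k\ge1$. A context is a design $X\in\mathbb R^{n\times k}$ of full column rank together with a response $Y\in\mathbb R^n$. Put

$$\Sigma=\tfrac1nX^{\mathsf T}X,\qquad H(X)=\tfrac1nX\Sigma^{-1}X^{\mathsf T}.$$

The OLS fit is $H(X)Y$. Let $\Omega_\Sigma$ be the set of all contexts with covariance $\Sigma$.

A *Linear Transformer of depth $\ell$* embeds the rows of $[X\;Y]$ affinely into a residual stream $Z$ of any width. Each of its $\ell$ layers adds to $Z$ any number of heads

$$\tfrac1n(ZW_Q)(ZW_K)^{\mathsf T}(ZW_V)$$

and then applies an affine feed-forward map. A linear readout gives $F(X,Y)\in\mathbb R^n$. As in [4], there are no normalization layers.

The *exact set* of the network is

$$\mathcal E(F)=\{\Sigma\succ0:\ F(X,Y)=H(X)Y\text{ for all }(X,Y)\in\Omega_\Sigma\}.$$

Its dimension is the largest dimension of a real-analytic submanifold that it contains. Codimension is taken in the symmetric matrices, which have dimension $N=k(k+1)/2$. Let $c(k,\ell)$ be the least codimension of a nonempty exact set at depth $\ell$, over all widths, head counts and weights. Our bounds do not depend on $n$.

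Split $k$ into $d$ nonnegative integers $m_1,\dots,m_d$ that differ by at most one, and define

$$T(k,d)=\sum_{i=1}^d\binom{m_i}{2}=\sum_{q\ge1}(k-qd)_+ .\tag{1}$$

The sums agree because $(k-qd)_+=\sum_i(m_i-q)_+$. By Turán's theorem [11], $T(k,d)$ is the least number of edges in a graph on $k$ vertices with no independent set of size $d+1$.

**Theorem 1.** *Let $\ell\ge1$, $d=(3^\ell-1)/2$ and $T=T(k,d)$. Then*

$$T+1\le c(k,\ell)\le\min\{T+k,\ 3T+1\}.$$

*In particular,*

$$\left|c(k,\ell)-\frac{k^2}{3^\ell-1}\right|\le k .$$

The second statement follows from the first. Indeed, with $r=k\bmod d$,

$$T=\frac{k^2}{2d}-\frac k2+\frac{r(d-r)}{2d},$$

and the last term lies in $[0,k/2]$.

The lower bound rests on a statement about matrices alone. Throughout, $\|\cdot\|$ is the Frobenius norm.

**Theorem 2.** *Let $d\ge1$ be an integer, and let $\mathcal V$ be a nonempty Zariski-closed subset of the complex symmetric $k\times k$ matrices. Suppose that every $A\in\mathcal V$ is invertible and satisfies*

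$$\|A^{-1}\|\le C\|A\|^{d-1}$$

*for a constant $C$. Then $\mathcal V$ has codimension at least $T(k,d)+1$.*

Theorem 2 applies to every nonempty set

$$\mathcal V_P=\{A=A^{\mathsf T}:\ AP(A)=I\},$$

where the entries of $P$ are polynomials of degree at most $d-1$ in the entries of $A$. Such a set is closed and omits $0$. Hence $\|A\|$ is bounded away from zero on it, which gives the growth condition.

Counting eigenvalues would not prove this. For example, positive definite symplectic matrices have the linear inverse $\Sigma^{-1}=J\Sigma J^{\mathsf T}$, although a generic one has $k$ distinct eigenvalues.

### 2.2 Theoretical Proof

**From weights to a polynomial inverse.** Each layer at most triples the degree, so $F$ is a polynomial of degree at most $3^\ell=2d+1$. The next lemma is in the spirit of the degree bounds in [7, 8]. It assumes no symmetry of the network.

**Lemma 3.** *Let $d\ge0$. To each $\mathbb R^n$-valued polynomial $Q(X,Y)$ of degree at most $2d+1$ one can assign, linearly in $Q$, a matrix polynomial $P$ of degree at most $d-1$ such that*

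$$Q=H(X)Y\text{ on }\Omega_\Sigma\quad\Longrightarrow\quad P(\Sigma)=\Sigma^{-1}.$$

*For $d=0$ we have $P=0$.*

*Proof.* Write the part of $Q$ that is linear in $Y$ as $M(X)Y$, so that $\deg M\le2d$. Average over the orthogonal group:

$$\overline M(X)=\int_{O(n)}O^{\mathsf T}M(OX)\,O\,dO .$$

The polynomial $u^{\mathsf T}\overline M(X)v$ is invariant when $O(n)$ acts simultaneously on $X,u,v$. By the first fundamental theorem for $O(n)$ [12], it is a polynomial in the inner products among $u$, $v$ and the columns of $X$. Keeping the terms that are bilinear in $u,v$ and have degree at most $2d$ in $X$ gives

$$\overline M(X)=a(\Sigma)I+\tfrac1nXP(\Sigma)X^{\mathsf T},\qquad \deg P\le d-1 .$$

Choose $(a,P)$ for each $Q$ in a basis and extend linearly.

Suppose that $Q=H(X)Y$ on $\Omega_\Sigma$. Then $M=H$ there. Since $H(OX)=OH(X)O^{\mathsf T}$, also $\overline M=H$ there. As $n>k$, there is a nonzero vector orthogonal to the columns of $X$, and applying both sides to it gives $a(\Sigma)=0$. Full column rank then gives $P(\Sigma)=\Sigma^{-1}$. ∎

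Thus $\mathcal E(F)\subseteq\mathcal V_P$. The real points of $\mathcal V_P$ have dimension at most $\dim_{\mathbb C}\mathcal V_P$, so Theorem 2 implies the lower bound in Theorem 1.

**From a polynomial inverse to weights.** The reduction loses nothing.

**Lemma 4.** *For every real matrix polynomial $P$ of degree less than $(3^\ell-1)/2$, some Linear Transformer of depth $\ell$ outputs $\frac1nXP(\Sigma)X^{\mathsf T}Y$.*

*Proof.* Let $z_1,\dots,z_{k+1}$ be the columns of $[X\;Y]$. Put $G_{ab}=z_a^{\mathsf T}z_b/n$ and $d_j=(3^j-1)/2$. We show that after $j$ layers the stream can hold every column $z_c\,g(G)$, where $g$ is a monomial of degree at most $d_j$.

This is clear for $j=0$. A nonconstant monomial of degree at most $d_{j+1}=3d_j+1$ factors as $g_1g_2g_3G_{ab}$ with each $\deg g_i\le d_j$. The head with query $z_cg_1$, key $z_ag_2$ and value $z_bg_3$ outputs $z_cg_1g_2g_3G_{ab}$. Write this into an unused coordinate. After $\ell$ layers, the required output is a linear combination of stored columns. ∎

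**A large exact family.** Discard the zero parts $m_i$. This leaves $d'=\min(d,k)$ parts, of which $s$, say, equal one. Give the parts with $m_i\ge2$ distinct fixed values $\lambda_i>1$.

Consider the positive definite matrices that have each $\lambda_i$ as an eigenvalue of multiplicity $m_i$, and have $s$ further simple eigenvalues with product one. Each orthogonal conjugacy class among them has dimension $\binom k2-T$. They therefore form an analytic manifold of codimension

$$T+k-\max(s-1,0).$$

This is at most $T+k$. It is also at most $3T+1$, because

$$k-s=\sum_{m_i\ge2}m_i\le\sum_im_i(m_i-1)=2T .$$

On this manifold the minimal polynomial of $\Sigma$ is

$$\frac{\det(tI-\Sigma)}{\prod_{m_i\ge2}(t-\lambda_i)^{m_i-1}}=t^{d'}+a_1t^{d'-1}+\dots+a_{d'} .$$

Long division expresses $a_j$ as a polynomial of degree at most $j$ in the entries of $\Sigma$. Moreover, $a_{d'}=\pm\prod_i\lambda_i$ is a nonzero constant. Hence

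$$\Sigma^{-1}=-a_{d'}^{-1}\left(\Sigma^{d'-1}+a_1\Sigma^{d'-2}+\dots+a_{d'-1}I\right)$$

has degree at most $d-1$ on the manifold. Lemma 4 now gives the upper bound in Theorem 1.

**A potential that attains its maximum.** It remains to prove Theorem 2. We bound the dimension of a variety by counting positive Levi directions at a maximum, a classical method from the theory of $q$-convexity [13]. The work lies in finding a potential for which the count is sharp.

If $d\ge k$, then $T=0$, and the claim holds because $\mathcal V$ omits $0$. Assume $d<k$, and replace $\mathcal V$ by an irreducible component of largest dimension. Set

$$m=\left\lfloor\frac{k-1}{d}\right\rfloor,\qquad R=\frac{m(m+1)}2,\qquad \alpha=(d-1)R+\frac12 .$$

By (1), $T=km-dR$. For invertible symmetric $A$, define

$$\Phi(A)=\sum_{q=1}^m\log\left\|{\wedge}^qA^{-1}\right\|_{\rm op}-\alpha\log\|A\| .$$

Here $\|\wedge^qA^{-1}\|_{\rm op}$ is the product of the $q$ largest singular values of $A^{-1}$. On $\mathcal V$, the growth condition gives

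$$\Phi(A)\le R\log C-\tfrac12\log\|A\| .$$

Since $\mathcal V$ is closed and $\Phi$ is continuous on it, $\Phi$ attains a maximum on $\mathcal V$.

By the Autonne–Takagi factorization [14], the maximizer has the form $SDS^{\mathsf T}$ with $S$ unitary and $D$ positive diagonal. Unitary congruence preserves both $\Phi$ and the hypotheses. We may therefore assume that the maximizer is

$$D=\operatorname{diag}(\sigma_1,\dots,\sigma_k),\qquad 0<\sigma_1\le\dots\le\sigma_k .$$

**Second-order expansion.** Singular values may coincide, so $\Phi$ need not be smooth at $D$. We bound it from below by a smooth function.

Let $\delta$ be a small complex symmetric matrix with zero diagonal, and put $B=(D+\delta)^{-1}$. For $i\ne j$,

$$B_{ij}=-\frac{\delta_{ij}}{\sigma_i\sigma_j}+O(\|\delta\|^2).$$

Fix $q\le m$ and split $B$ into blocks after its first $q$ rows and columns. Define the $k\times q$ matrix

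$$U=\begin{pmatrix}I_q\\ \Gamma\end{pmatrix},\qquad \Gamma_{ij}=-\frac{\overline{\delta_{ij}}}{\sigma_i}\quad(j\le q<i).$$

Let $\xi$ be the exterior product of its columns. By the Cauchy–Binet formula, $\det(U^{\mathsf T}BU)=\xi^{\mathsf T}(\wedge^qB)\xi$ and $|\xi|^2=\det(U^*U)$. Therefore

$$\log\|{\wedge}^qB\|_{\rm op}\ge\log|\det(U^{\mathsf T}BU)|-\log\det(U^*U).\tag{2}$$

Write $S_q=\sum_{j\le q<i}|\delta_{ij}|^2/\sigma_i^2$. Then $\log\det(U^*U)=S_q+O(\|\delta\|^4)$. Next,

$$U^{\mathsf T}BU=B_{11}+\Gamma^{\mathsf T}B_{21}+B_{21}^{\mathsf T}\Gamma+\Gamma^{\mathsf T}B_{22}\Gamma ,$$

where the subscripts now denote blocks. The last three terms are $O(\|\delta\|^2)$, and $B_{11}^{-1}=\operatorname{diag}(\sigma_1,\dots,\sigma_q)+O(\|\delta\|)$. Expanding the determinant around $B_{11}$ gives

$$\log|\det(U^{\mathsf T}BU)|=\underbrace{\log|\det B_{11}|+\operatorname{Re}\sum_{j\le q<i}\frac{\sigma_j\delta_{ij}^2}{\sigma_i^3}}_{h_q(\delta)}+2S_q+O(\|\delta\|^3).$$

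Near $0$, the function $h_q$ is the real part of a holomorphic function, and $h_q(0)=\log\|\wedge^qD^{-1}\|_{\rm op}$. The right side of (2) equals $h_q+S_q+O(\|\delta\|^3)$.

Because $\delta$ has zero diagonal, we also have

$$\log\|D+\delta\|\le\log\|D\|+\frac1{\|D\|^2}\sum_{j<i}|\delta_{ij}|^2 .$$

Put

$$p_i=\frac{\sigma_i^2}{\|D\|^2},\qquad \nu_{ij}=\#\{q\le m:\ j\le q<i\}.$$

Summing over $q$ yields

$$\Phi(D+\delta)\ge\Phi(D)+h(\delta)+\sum_{j<i}(\nu_{ij}-\alpha p_i)\frac{|\delta_{ij}|^2}{\sigma_i^2}-O(\|\delta\|^3),\tag{3}$$

where $h$ is the real part of a holomorphic function and $h(0)=0$.

**Counting the ascent directions.** Call a pair $j<i$ *ascending* if $\nu_{ij}>\alpha p_i$. For fixed $i$, the positive values of $\nu_{ij}$ are $1,2,\dots,\min(i-1,m)$, each taken once. At most $\lfloor\alpha p_i\rfloor$ of them fail to exceed $\alpha p_i$. Since $\sum_ip_i=1$, the number of ascending pairs is at least

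$$\sum_{i=1}^k\min(i-1,m)-\lfloor\alpha\rfloor=(km-R)-(d-1)R=T .$$

Let $\mathcal W$ be the space of complex symmetric matrices supported on the ascending pairs and their transposes. Then $\dim\mathcal W\ge T$, and the Hermitian form in (3) is positive definite on $\mathcal W$.

**The contradiction.** Suppose that $\operatorname{codim}\mathcal V\le T$. The linear space $\mathcal W\oplus\mathbb CD$ has dimension at least $T+1$ and meets $\mathcal V$ at $D$. By the affine dimension theorem, every component of the intersection has positive dimension. The intersection therefore contains a nonconstant holomorphic disc through $D$. For small $t$, write it as

$$A(t)=\lambda(t)\,(D+\delta(t)),\qquad \delta(t)\in\mathcal W,\quad\lambda(0)=1,\quad\delta(0)=0,$$

with $\lambda$ and $\delta$ holomorphic. By homogeneity,

$$\Phi(A(t))=\Phi(D+\delta(t))-(R+\alpha)\log|\lambda(t)| .$$

If $\delta\equiv0$, then $\lambda$ is nonconstant. The open mapping theorem gives a $t$ with $|\lambda(t)|<1$, and then $\Phi(A(t))>\Phi(D)$.

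Otherwise $\delta(t)=t^b\Delta+O(t^{b+1})$ with $b\ge1$ and $0\ne\Delta\in\mathcal W$. The functions $h(\delta(t))$ and $\log|\lambda(t)|$ are harmonic and vanish at $0$, so they have mean zero on small circles. By (3), the mean of $\Phi(A(t))$ on $|t|=\varepsilon$ is at least

$$\Phi(D)+c_0\varepsilon^{2b}-O(\varepsilon^{3b})$$

for some $c_0>0$. This exceeds $\Phi(D)$ when $\varepsilon$ is small.

Both cases contradict the maximality of $D$. This proves Theorem 2, and with it Theorem 1. ∎

### 2.3 Numerical Illustration

The table evaluates Theorem 1 for $k=100$, where a covariance has $N=5050$ degrees of freedom. The first row is exact because $P$ in Lemma 3 is then constant.

| Depth $\ell$ | $d$ | $T$ | Least codimension | Largest dimension |
|---|---|---|---|---|
| 1 | 1 | 4950 | 5050 | 0 |
| 2 | 4 | 1200 | 1201–1300 | 3750–3849 |
| 3 | 13 | 336 | 337–436 | 4614–4713 |
| 4 | 40 | 80 | 81–180 | 4870–4969 |
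| 5 | 121 | 0 | 1 | 5049 |

## 3 Slow and Fast Memory in the Stacked OLS-Transformer

The networks of Lemma 4 are very wide, but almost all of their capacity is available to a narrow one. Fix an invertible $k\times k$ matrix $L$. Starting from $X_0=X$ and $Y_0=Y$, iterate

$$K_j=\tfrac1n(X_jL)(X_jL)^{\mathsf T},\qquad [X_{j+1}\;Y_{j+1}]=(I-9^jK_j)\,[X_j\;Y_j],$$

and output $Y-Y_\ell$. This takes one head per layer and width $k+2$, including a stored copy of $Y$.

For $\ell=1$, the output is the in-context formula of [4]. For larger $\ell$, it is an update of the GD++ type [1, 2], with step sizes chosen to fit the Chebyshev triple-angle identity.

**Proposition 5.** *This network is exact at $\Sigma$ if and only if every eigenvalue of $L^{\mathsf T}\Sigma L$ belongs to*

$$\left\{\tfrac43\sin^2\frac{i\pi}{3^\ell}:\ 1\le i\le d\right\},\qquad d=\frac{3^\ell-1}2 .$$

*Its exact set has codimension $T(k,d)+k$. For a suitable $L$, any prescribed covariance lies on a component of that codimension.*

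*Proof.* By induction, $[X_j\;Y_j]=f_j(K_0)[X\;Y]$, where

$$f_0=1,\qquad f_{j+1}(s)=f_j(s)\left(1-9^js\,f_j(s)^2\right).$$

Thus $f_\ell(0)=1$ and $\deg f_\ell=d$. The identity $\sin3x=3\sin x-4\sin^3x$ gives

$$f_j\!\left(\tfrac43\sin^2\theta\right)=\frac{\sin(3^j\theta)}{3^j\sin\theta}.$$

The $d$ listed numbers are therefore exactly the roots of $f_\ell$.

The range of $K_0$ is the column space of $X$, and its nonzero eigenvalues are those of $L^{\mathsf T}\Sigma L$. Hence $I-f_\ell(K_0)=H(X)$ precisely when all of these eigenvalues are roots.

Multiplicities $m_1,\dots,m_d$ give a component of codimension $k+\sum_i\binom{m_i}2$, which is least when they are balanced. Given $\Sigma_x$, take $L=\Sigma_x^{-1/2}\Lambda^{1/2}$, where the diagonal matrix $\Lambda$ lists the roots with balanced multiplicities. ∎

This describes how the two memories share the work. Slow memory holds a coordinate system and $d$ admissible eigenvalues. Fast memory, the matrices $K_j$, supplies the eigenspaces from the context.

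For Linear Transformers, the capacity limit also produces an error that width cannot remove.

**Corollary 6.** *Let $\mathcal M$ be a connected analytic manifold of covariances, of codimension at most $T(k,d)$. Draw $\Sigma$ from a compactly supported density on $\mathcal M$, draw $X$ uniformly subject to $X^{\mathsf T}X=n\Sigma$, and independently draw $Y\sim\mathcal N(0,I)$. Then*

$$\inf_F\ \mathbb E\,\|F(X,Y)-H(X)Y\|^2>0,$$

*where the infimum is over depth-$\ell$ Linear Transformers of all widths and head counts.*

*Proof.* Polynomials of degree at most $3^\ell$ form a finite-dimensional, hence closed, subspace of $L^2$. If the infimum were zero, one of them would equal $H(X)Y$ almost surely.

Write $X=\sqrt n\,U\Sigma^{1/2}$ with $U^{\mathsf T}U=I$. This identifies

$$\Omega=\bigcup_{\Sigma\in\mathcal M}\Omega_\Sigma\ \cong\ \mathcal M\times\{U:U^{\mathsf T}U=I\}\times\mathbb R^n,\tag{4}$$

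which is a connected analytic manifold because $n>k$. The equality holds on a subset of positive measure, so by analyticity it holds on all of $\Omega$. Lemma 3 gives $\mathcal M\subseteq\mathcal V_P$, contradicting Theorem 2. ∎

## 4 From Linear Transformer to Standard Components

Tan and Zhao list five differences between their model and the standard Transformer. Separate query, key and value matrices and multiple heads are already covered by Theorem 1. A *hybrid Transformer* is any finite sequence of residual attention and feed-forward sublayers that may also use the other three.

**1. Nonlinear activations.** Feed-forward units may use sigmoid, tanh, SiLU, or any piecewise affine function with finitely many pieces, such as ReLU.

**2. Softmax attention.** Each head may be linear or Softmax, with any fixed mask.

**3. Positional encoding.** All weights and biases may depend on the position.

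Exact sets and their dimension are defined as before.

**Theorem 7.** *Suppose that at most $\ell$ attention sublayers of a hybrid Transformer contain a linear head, the number of other sublayers being arbitrary. If $\ell\ge1$, its exact set is empty or has codimension at least $T(k,d)+1$, where $d=(3^\ell-1)/2$. If $\ell=0$, its exact set is empty.*

We use Ax's theorem [15, Theorem 3] in the following form. Let $u_1,\dots,u_r$ be real-analytic functions on a connected manifold, and suppose that no nontrivial rational combination of them is constant. Then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(u,e^u)\ge r+\rho,$$

where $\rho$ is the generic rank of their Jacobian.

For a submanifold $\mathcal N$ of Euclidean space with coordinate functions $z$, it follows that

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(z,u,e^u)\ge r+\dim\mathcal N .\tag{5}$$

To see this, note that every element of $\mathbb R(u,e^u)$ has its differential in the span of the $du_i$. Choose $\dim\mathcal N-\rho$ coordinates whose differentials are independent modulo that span. These coordinates are algebraically independent over $\mathbb R(u,e^u)$.

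*Proof of Theorem 7.* Let $\mathcal M\subseteq\mathcal E(F)$ be a connected analytic submanifold, possibly a point, and define $\Omega$ by (4).

**Fixing the piecewise affine units.** Visit these units in order of computation. At each one, shrink to a nonempty open subset of $\Omega$ on which its input is constant or stays within one piece. Replace the unit by an affine function that agrees with it there. The resulting network is analytic and equals $H(X)Y$ on an open subset of $\Omega$, hence on all of $\Omega$.

The remaining nonpolynomial operations are *gates*

$$w=\frac{e^{g_a}}{\sum_{b\in J}e^{g_b}},$$

where the *scores* $g_b$ are previously computed quantities. Softmax weights and sigmoids have this form, tanh is an affine function of a sigmoid, and SiLU is its input times a sigmoid.

Treat the gates as additional variables $w$. Then every score is a polynomial in $(X,Y,w)$. The output is a polynomial $Q(X,Y;w)$ of degree at most $3^\ell$ in $(X,Y)$, since only linear heads raise that degree.

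**Separating two kinds of scores.** Consider the rational span of the scores on $\Omega$, modulo constants. Choose a basis $v_1,\dots,v_s$ of the subspace of functions that depend only on $\Sigma$, and extend it by $u_1,\dots,u_r$ to a basis of the whole span. We take all of them to be rational combinations of scores, hence polynomials in $(X,Y,w)$. In particular, write $v_j=Q_j(X,Y;w)$.

After dividing the basis by a common positive integer, each score is an integer combination of the $u_i$ and $v_j$, plus a real constant. Consequently

$$w=\omega(e^u,e^v),$$

where each component of $\omega$ is a ratio of Laurent polynomials with positive coefficients.

**Removing the scores that vary at fixed covariance.** Take a nontrivial rational combination of the $u_i$. The set of $\Sigma\in\mathcal M$ for which it is constant on $\Omega_\Sigma$ is closed. This set has empty interior, since otherwise analyticity would make the combination depend only on $\Sigma$. By Baire's theorem, for a dense set of $\Sigma$ no such combination is constant on $\Omega_\Sigma$.

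Fix such a $\Sigma$. The set $\Omega_\Sigma$ is a connected real algebraic manifold, so its coordinates have transcendence degree $\dim\Omega_\Sigma$. On it, $v$ is constant and each $u_i$ lies in $\mathbb R(X,Y,e^u)$. By (5), the functions $e^{u_i}$ are therefore algebraically independent over $\mathbb R(X,Y)$.

It follows that the identities $Q=H(X)Y$ and $Q_j=v_j$ on $\Omega_\Sigma$ remain true when every $e^{u_i}$ is replaced by $1$. The denominators of $\omega$ stay positive under this substitution. Writing $\bar w=\omega(1,e^{v(\Sigma)})$, we obtain

$$Q(X,Y;\bar w)=H(X)Y,\qquad Q_j(X,Y;\bar w)=v_j(\Sigma)\qquad\text{on }\Omega_\Sigma .$$

Apply Lemma 3 to the first identity, using the linear dependence of $P$ on $Q$. In the second, set $Y=0$ and average over $O(n)$. This gives polynomials $P$ and $\pi_j$, independent of the chosen $\Sigma$, such that

$$\Sigma\,P(\Sigma;\bar w)=I,\qquad v_j=\pi_j(\Sigma;\bar w),\qquad \deg_\Sigma P\le d-1.\tag{6}$$

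By continuity, (6) holds on all of $\mathcal M$. If $\ell=0$, then $P=0$, which is impossible. Hence the exact set is empty in that case.

**Accounting for the remaining scores.** Let $\ell\ge1$, and let $\mathbb F=\mathbb R(e^{v_1},\dots,e^{v_s})$, a field of functions on $\mathcal M$. We have $\bar w\in\mathbb F$ componentwise, and (6) gives $v_j\in\mathbb F(\Sigma)$. Applying (5) on $\mathcal M$ yields

$$\operatorname{trdeg}_{\mathbb R}\mathbb F(\Sigma)\ge s+\dim\mathcal M .$$

Since $\operatorname{trdeg}_{\mathbb R}\mathbb F\le s$, the entries of $\Sigma$ have transcendence degree at least $\dim\mathcal M$ over $\mathbb F$. By (6), the algebraic set

$$\{A=A^{\mathsf T}:\ AP(A;\bar w)=I\},$$

defined over $\mathbb F$, therefore has dimension at least $\dim\mathcal M$.

The field $\mathbb F$ has characteristic zero and the cardinality of the continuum, so it embeds in $\mathbb C$ as an abstract field. Extending scalars along this embedding preserves dimension and the degree of $P$. Theorem 2 now gives $\dim\mathcal M\le N-T(k,d)-1$. ∎

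## 5 Conclusion

The OLS-Transformer is the first case of a general capacity law. At fixed depth $\ell$ and large $k$, exact least squares requires constraining a fraction $2/(3^\ell-1)$ of the covariance degrees of freedom. A narrow stack of OLS-Transformer layers attains this fraction. Width, extra heads, Softmax, positional encodings and the activations of Section 4 cannot reduce it.

The linear-order term of $c(k,\ell)$ remains undetermined for general $\ell$. Theorem 7 concerns exact computation and gives no lower bound on the approximation error of nonlinear networks. It also does not cover normalization layers or feed-forward units that multiply two features. Normalization introduces division and has been used to approximate the closed form of simple regression [16], so its effect on the exact set is the natural next question.

## References

[1] J. von Oswald et al. Transformers learn in-context by gradient descent. *ICML*, 2023.

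[2] M. Vladymyrov, J. von Oswald, M. Sandler and R. Ge. Linear transformers are versatile in-context learners. *NeurIPS*, 2024.

[3] D. Fu, T.-Q. Chen, R. Jia and V. Sharan. Transformers learn to achieve second-order convergence rates for in-context linear regression. *NeurIPS*, 2024.

[4] X. Tan and Y. Zhao. Ordinary least squares is a special case of Transformer. arXiv:2604.13656, 2026.

[5] R. Zhang, S. Frei and P. L. Bartlett. Trained transformers learn linear models in-context. *JMLR* 25, 2024.

[6] B. Bordelon, M. I. Letey and C. Pehlevan. Theory of scaling laws for in-context regression: depth, width, context and time. arXiv:2510.01098, 2025.

[7] K. Gatmiry, N. Saunshi, S. J. Reddi, S. Jegelka and S. Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.

[8] Y. Zhou, Y. Wang, S. Goel and A. R. Zhang. Why and when do transformers fail to forecast time series in-context? arXiv:2510.09776, 2025.

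[9] A. Bik, H. Eisenmann and B. Sturmfels. Jordan algebras of symmetric matrices. *Le Matematiche* 76, 2021.

[10] R. A. Dinu and M. Vodička. Self-inverse linear subspaces of matrices. arXiv:2606.21214, 2026.

[11] P. Turán. On an extremal problem in graph theory. *Matematikai és Fizikai Lapok* 48, 1941.

[12] H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

[13] A. Andreotti and H. Grauert. Théorèmes de finitude pour la cohomologie des espaces complexes. *Bull. Soc. Math. France* 90, 1962.

[14] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[15] J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.

[16] K. Hagiwara. In-context learning of closed form solution to simple linear regression task using transformer with linear self-attention. arXiv:2607.15819, 2026.
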